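# Exact Conditions for Pareto-Optimal Timely Classification via Winsorized Risk Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule that classifies patients during monitoring must balance sensitivity, specificity and the cost of waiting. Qiu, Zheng and Zhao (2026) state that, under continuity assumptions, every pair of sensitivity and cost targets is met exactly by a Pareto-optimal rule obtained from a value recursion. We show that continuity does not suffice, and we give necessary and sufficient conditions for this conclusion. The characterization allows arbitrary dependence, general observation spaces and patient-specific costs, and it also yields uniqueness among all randomized rules. It rests on a recursively winsorized risk score, which reduces the sequential problem to a quantile calculation and one monotone equation. In regression families with $d$ baseline coefficients, we prove that ties are absent at all multipliers simultaneously, except on a set of coefficients of Hausdorff dimension at most two. This bound is sharp. Gaussian single-index models with an arbitrary link are characterized completely.

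**Keywords:** Constrained optimal stopping; Pareto front; Neyman–Pearson lemma; Sequential classification.

## 1. Introduction

A clinician who follows a patient over time must decide which label to assign and when to assign it. In glucose monitoring or staged diagnostic testing, another measurement improves the label but delays care. A natural design therefore fixes a sensitivity and an average monitoring cost, and seeks the highest specificity. The usual solution attaches a price to each constraint, solves the priced problem by backward induction, and tunes the prices. It succeeds only if some pair of prices reaches the targets.

This question has a long history in sequential testing. For independent, identically distributed data, Wijsman (1963) studied existence and uniqueness of sequential probability ratio tests with prescribed errors. Lagrangian methods for more general processes appear in Kennedy (1982) and Novikov (2009). In Markov models, Fauß and Zoubir (2015) identify error probabilities with derivatives of the value function, and assume continuous likelihood ratios to exclude randomization. Purification theorems replace randomized rules by deterministic ones in atomless models (Dvoretzky, Wald and Wolfowitz, 1951; Feinberg and Piunovskiy, 2019). The purified rule, however, need not be obtainable by tuning prices.

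The closest work is Qiu, Zheng and Zhao (2026), hereafter QZZ. Their Theorem 2.1 assumes real observations with continuous densities, and conditional risks that are continuous and bounded away from zero. It asserts that, for all targets, a rule given by their value recursion meets both constraints with equality and is Pareto optimal. As stated, this can fail in two ways. Stopping and continuing may tie with positive probability, even when the likelihood ratios have a joint density. Alternatively, the best specificity may be reached before the budget is spent.

We prove that these are the only obstructions, by giving two conditions that together are equivalent to the conclusion of QZZ (Theorem 2.1). No density or continuity is assumed, and costs may be patient-specific, an extension that QZZ leave open. Under the first condition alone, we identify the unique Pareto-optimal solution for every target and the exact budget beyond which monitoring is useless (Theorem 2.2). We then show that this condition fails on at most a two-dimensional set of regression coefficients, whatever the horizon and the number of coefficients (Theorem 3.1).

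Our main tool comes from search theory. With two time points, the boundaries below are the reservation and backup values of Weitzman (1979) and Doval (2018), and our score is the surrogate price of Scully and Doval (2024). Chawla et al. (2024) construct surrogate costs for general multistage inspection, and Bank and Föllmer (2003) discuss related universal stopping signals. We iterate the two-period construction along the trajectory. The contribution is to show that the atoms of the resulting score govern attainability of the targets, and to control those atoms.

Section 2 gives the characterization, and Section 3 verifies its conditions in classes of models. Section 4 presents the counterexamples, and Section 5 concludes. Proofs are in the Supplement at the end.

## 2. Sequential Rules That Attain Their Targets

Let $X=X_{1:T}$, with $T\ge2$, have coordinates in standard Borel spaces. Let $Y\in\{0,1\}$, with $p_1=P(Y=1)\in(0,1)$ and $p_0=1-p_1$. We fix transition kernels for $X$ and write $E_t$ and $P_t$ for integration over the future given $X_{1:t}$. Put $\mu_T=P(Y=1\mid X)$ and $\mu_t=E_t\mu_T$. Throughout, we assume $\mu_T>0$.

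### 2.1. Rules, costs and the constrained problem

A rule consists of a stopping time $\tau\le T$ and a label $\varphi\in\{0,1\}$ chosen at time $\tau$. It may use independent randomization. Rules that agree almost surely are identified.

The accumulated costs $C_t$ are integrable random variables, normalized by $C_1=0$ and $EC_T=1$. They may depend on $X$ and $Y$. We require that
$$c_t:=E[C_{t+1}-C_t\mid X_{1:t}]>0 .$$
Since $EC_\tau=E\sum_{t<\tau}c_t$, we may and do replace $C_t$ by $\sum_{s<t}c_s$.

Write $\mathrm{Se}=E[\varphi\mid Y=1]$, $\mathrm{FP}=E[\varphi\mid Y=0]$ and $\mathrm{Cost}=EC_\tau$. For $\beta,\gamma\in(0,1)$, the problem is
$$\text{minimize }\mathrm{FP}\quad\text{subject to}\quad \mathrm{Se}\ge\beta,\quad \mathrm{Cost}\le\gamma .\tag{2.1}$$
A rule is *Pareto optimal* if no rule improves one of these three criteria without worsening another.

For multipliers $a,b\ge0$, the dual function is
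$$\mathscr G(a,b)=\inf\{\mathrm{FP}+a(\mathrm{Cost}-\gamma)+b(\beta-\mathrm{Se})\}.$$
Set $\theta=p_1/(p_1+bp_0)\in(0,1]$ and $\lambda=ap_0\theta$. Minimizing the Lagrangian is then equivalent to maximizing
$$J_{\theta,\lambda}=E[\varphi(\mu_T-\theta)-\lambda C_\tau]=p_1(1-\theta)\,\mathrm{Se}-p_0\theta\,\mathrm{FP}-\lambda\,\mathrm{Cost}.\tag{2.2}$$
The value recursion is
$$W_T=(\mu_T-\theta)^+,\qquad N_t=E_tW_{t+1}-\lambda c_t,\qquad W_t=\max\{(\mu_t-\theta)^+,N_t\}.\tag{2.3}$$

The *score rule* at $(\theta,\lambda)$ continues at $t<T$ when $N_t\ge(\mu_t-\theta)^+$. On stopping, it declares a positive exactly when $\mu_t>\theta$. This is the rule in Proposition 2.1 of QZZ, whose processes satisfy $p_0\theta\eta_t=\mu_t-\theta$ and $p_0\theta\nu_t=N_t-\lambda C_t$.

### 2.2. The winsorized risk score

Fix $\lambda>0$ and put $R_T=\mu_T$. For $t=T-1,\dots,1$, let $\ell_t$ and $u_t$ be the unique solutions of
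$$E_t(\ell_t-R_{t+1})^+=\lambda c_t=E_t(R_{t+1}-u_t)^+ ,$$
and define
$$R_t=\operatorname{median}\{\ell_t\wedge\mu_t,\ R_{t+1},\ u_t\vee\mu_t\}.\tag{2.4}$$
Each step clips both tails of the future score by an amount equal to the price of the next observation. If that price is too high, the score collapses to $\mu_t$. We call $R(\lambda):=R_1$ the *winsorized risk*, and set $R(0):=\mu_T$. It takes values in $(0,1]$ and does not depend on $\theta$.

**Proposition 2.1.** *Let $\lambda>0$, $\theta\in(0,1]$ and $R=R(\lambda)$.*

1. *The score rule continues at $t<T$ exactly when $\ell_t\le\theta\le u_t$. It attains $\max J_{\theta,\lambda}=E(R-\theta)^+$.*
2. *The maximizer is unique if and only if $P(R=\theta)=0$. In that case*
$$\varphi=\mathbf 1\{R>\theta\},\qquad \mathrm{Cost}=\lambda^{-1}E[(\mu_T-R)\mathbf 1\{R>\theta\}].\tag{2.5}$$
3. *For $\theta<1$, the function $\mathscr G$ is differentiable at the corresponding $(a,b)$ if and only if $P(R=\theta)=0$. Its gradient is then $(\mathrm{Cost}-\gamma,\ \beta-\mathrm{Se})$.*

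Thus one scalar variable records every tie that an optimal rule can encounter. Although $R$ depends on the whole trajectory, the side of $\theta$ on which it falls is known when the rule in part 2 stops. Part 3 gives the exact range of validity, for positive multipliers, of the gradient formula in Proposition 3.1 of QZZ.

### 2.3. Exact attainment and Pareto optimality

Consider the following conditions.

**(A)** For every $\lambda\ge0$, the distribution of $R(\lambda)$ has no atoms.

**(B)** Whenever $0<P(\mu_T>\theta)<1$, we have $0<P_{T-1}(\mu_T>\theta)<1$ almost surely.

Condition (A) is the sequential counterpart of an atomless likelihood ratio in the Neyman–Pearson lemma. Condition (B) says that the last observation can always change the label.

**Theorem 2.1.** *The following are equivalent.*

1. *For every $\beta,\gamma\in(0,1)$, some score rule solves (2.1) with equality in both constraints and is Pareto optimal.*
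2. *Conditions (A) and (B) hold.*

*When they hold, this rule is the only solution of (2.1), even among randomized rules.*

Condition (A) alone is enough to solve (2.1) for all targets. Let $\theta_\beta(\lambda)$ be the lower $(1-\beta)$-quantile of $R(\lambda)$ given $Y=1$, and put
$$g_\beta(\lambda)=\lambda^{-1}E\big[(\mu_T-R(\lambda))\,\mathbf 1\{R(\lambda)>\theta_\beta(\lambda)\}\big].$$
Let $\varphi^0=\mathbf 1\{\mu_T>\theta_\beta(0)\}$ be the Neyman–Pearson label based on the full trajectory. The first time at which this label is certain, and the cost of waiting until then, are
$$\sigma=\min\{t:E_t\varphi^0\in\{0,1\}\},\qquad \bar\gamma(\beta)=EC_\sigma .$$

**Theorem 2.2.** *Assume (A), and let $\beta,\gamma\in(0,1)$.*

1. *The function $g_\beta$ is continuous and nonincreasing on $(0,\infty)$. Its limits at $0$ and $\infty$ are $\bar\gamma(\beta)$ and $0$.*
2. *If $\gamma<\bar\gamma(\beta)$, take any root of $g_\beta(\lambda)=\gamma$. The score rule at $(\theta_\beta(\lambda),\lambda)$ meets both constraints with equality, is Pareto optimal, and is the only solution of (2.1).*
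3. *If $\gamma\ge\bar\gamma(\beta)$, then $(\sigma,\varphi^0)$ is the only Pareto-optimal solution of (2.1). If $\gamma>\bar\gamma(\beta)$, no Pareto-optimal rule of any form meets both constraints with equality.*

At the population level, the search over two multipliers therefore reduces to bisection in $\lambda$.

## 3. Verifying the Conditions via the Winsorized Risk

Condition (B) can usually be read from the model. Condition (A) is more delicate, because it concerns uncountably many values of $\lambda$ at once. Excluding ties for almost every multiplier is of no help here: Section 4.1 shows that a single pair of multipliers can account for an open set of targets.

### 3.1. Regression families with arbitrary dependence

Fix the law of $X$ and the increments $c_t$. Consider the risks
$$\mu_T^w=h\big(w^\top\psi(X_1),\,X\big),\qquad w\in\mathbb R^d .$$
Here $\psi$ and $h$ are measurable, $h$ takes values in $(0,1)$, and $h$ has a continuous positive derivative in its first argument.

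**Theorem 3.1.** *Suppose $P(v^\top\psi(X_1)=0)=0$ for every $v\ne0$. The set of $w$ for which (A) fails is a countable union of sets of finite two-dimensional Hausdorff measure. In particular, it has dimension at most two, and it is Lebesgue-null when $d\ge3$. For every $d\ge2$, there is such a family in which this set contains a two-dimensional rectangle.*

For example, let $\operatorname{logit}\mu_T=w^\top\psi(X_1)+G(X)$, where $\psi$ consists of an intercept and two baseline covariates with a joint density. Suppose the conditional law of $G(X)$ given $X_{1:T-1}$ is almost surely unbounded in both directions. Then (B) holds, so for almost every $w$ the conclusions of Theorem 2.1 hold for all targets. The function $G$ and the dependence over time are otherwise arbitrary.

Theorem 3.1 also gives a remedy when (A) fails, under assumptions weaker than those of QZZ.

**Corollary 3.1.** *Suppose $X_1$ is real with a continuous distribution function. Fix $\varepsilon\in(0,1)$ and define the working risk*
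$$\tilde\mu_T=(1-\varepsilon)\mu_T+\varepsilon\operatorname{expit}(w_0+w_1X_1+w_2X_1^2).$$
*For almost every $w\in\mathbb R^3$, the following holds for all $\beta,\gamma\in(0,1)$. Some score rule computed from $\tilde\mu_T$ has true sensitivity exactly $\beta$, cost at most $\gamma$, and false positive rate within $3\varepsilon/\{p_0p_1(1-\beta)\}$ of the optimum in (2.1).*

### 3.2. Monotone and Gaussian models

In two common classes there are no exceptional parameters beyond explicit degeneracies. In this subsection, the $c_t$ are constants.

**Proposition 3.1.** *Suppose $X_1$ is real with a continuous distribution function. Suppose also that each history $X_{1:t}$ generates the same information as $(X_1,\xi_{2:t})$, where $\xi_{2:T}$ is independent of $X_1$. If $\mu_T$ is strictly increasing in $X_1$ for fixed $\xi_{2:T}$, then (A) holds.*

The innovations $\xi_t$ may be discrete. The next result treats the type of model used in the simulations of QZZ, including non-monotone links.

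**Proposition 3.2.** *Let $X\in\mathbb R^T$ be Gaussian, let $V$ be a linear function of $X$, and let $\mu_T=h(V)$ for a Borel function $h:\mathbb R\to(0,1]$. The equivalent statements of Theorem 2.1 hold if and only if*
$$h(V)\text{ has no atoms},\qquad \operatorname{Cov}(V,X_1)\ne0,\qquad \operatorname{Var}(V\mid X_{1:T-1})>0 .$$

## 4. Analytic Examples

In both examples, $T=2$, $C_1=0$, $C_2=1$, and $X_1,X_2$ are independent standard normal variables with distribution function $\Phi$. The risks are smooth and bounded away from zero and one, so all assumptions of Theorem 2.1 of QZZ hold.

### 4.1. An Open Set of Unattained Targets

Let $Z=\{1+\Phi(X_1)\}/4$, which is uniform on $(1/4,1/2)$, and put
$$\mu_2=w_0+w_1Z-2Z^2\Phi(X_2),\qquad (w_0,w_1)\in(0.6,0.8)\times(0,0.25).\tag{4.1}$$
Then $0.1<\mu_2<0.925$ and $\mu_1=w_0+w_1Z-Z^2<w_0$. The pair $(\mu_1,\mu_2)$ has a joint density. Nevertheless,
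$$E_1(\mu_2-w_0)^+=\int_0^{w_1/(2Z)}(w_1Z-2Z^2v)\,dv=\frac{w_1^2}{4}.$$
At $\theta=w_0$ and $\lambda=w_1^2/4$, continuing and stopping with a negative label are therefore tied for every patient. We have $u_1=w_0$, so $R(\lambda)=w_0$ whenever $\mu_2\ge w_0$, and (A) fails.

Consider the rule that continues with probability $k_0+k_1Z$ and otherwise declares a negative. At time 2 it uses $\mathbf 1\{\mu_2>w_0\}$. This rule maximizes $J_{\theta,\lambda}$, and its cost and sensitivity are
$$\gamma=E(k_0+k_1Z),\qquad \beta=p_1^{-1}E\Big[(k_0+k_1Z)\Big(\frac{w_1^2}{4}+\frac{w_0w_1}{2Z}\Big)\Big].$$
This linear map of $(k_0,k_1)$ is invertible because $\operatorname{Cov}(Z,1/Z)\ne0$. A small neighborhood of $(1/2,0)$ thus produces an open set of targets.

For such a target, (2.2) shows that every solution of (2.1) has the same three criteria as the randomized rule. By Lemma S3, no score rule has these criteria. Hence no score rule solves (2.1) on this open set, even if slack constraints are allowed.

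### 4.2. A Budget That Cannot Be Spent Efficiently

Let $\mu_2=\{1+\Phi(X_1)+\Phi(X_2)\}/4$. Condition (A) holds by Proposition 3.1. The label $\mathbf 1\{\Phi(X_1)+\Phi(X_2)>1/2\}$ has sensitivity
$$1-\tfrac12\int_0^{1/2}(1+s)s\,ds=\tfrac{11}{12}.$$
It is certain at time 1 exactly when $\Phi(X_1)\ge1/2$, so $\bar\gamma(11/12)=1/2$. By Theorem 2.2, every rule with sensitivity $11/12$ and cost above $1/2$ is dominated.

## 5. Discussion

Score rules attain every target exactly when the winsorized risk is atomless at every price and the last observation can always change the label. The first requirement holds outside a set of dimension at most two in regression families. Under it, failure of the second only caps the useful budget at $\bar\gamma(\beta)$.

These results concern the population problem with a finite horizon and a binary outcome. They do not bound the error of a fitted neural rule. Since $\ell_t$ and $u_t$ do not depend on the sensitivity target, estimating them directly may be useful. Problems with more than two labels would require a replacement for the scalar score.

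## Supplement: Proofs

### S1. Proof of Proposition 2.1

*Step 1: maximizers.* This step is the standard verification argument, and it also allows $\lambda=0$. At time $t$, give the actions "negative", "positive" and "continue" the values $0$, $\mu_t-\theta$ and $N_t$. Continuing is unavailable at $T$. Call an action *admissible* if its value equals $W_t$. Telescoping $W_\tau-W_1$ and using (2.3) gives, for any rule,
$$EW_1-J_{\theta,\lambda}=E\sum_{t<\tau}(W_t-N_t)+E[W_\tau-\varphi(\mu_\tau-\theta)].$$
All terms on the right are nonnegative. Thus a rule is a maximizer exactly when it almost surely takes only admissible actions. In particular, the score rule is a maximizer. By bounded convergence and induction, the action values are continuous in $(\theta,\lambda)$ at every history.

*Step 2: the value.* Let $\lambda>0$. We show by backward induction that
$$E_tR_t=\mu_t,\qquad W_t=E_t(R_t-\theta)^+ .$$
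Both identities hold at $T$. If they hold at $t+1$, then
$$N_t=E_t(R_{t+1}-\theta)^+-\lambda c_t,\qquad N_t-(\mu_t-\theta)=E_t(\theta-R_{t+1})^+-\lambda c_t .\tag{S.1}$$
These two quantities have the signs of $u_t-\theta$ and $\theta-\ell_t$, respectively. Since $E_t(R_{t+1}-\mu_t)^+=E_t(\mu_t-R_{t+1})^+$, only two cases can occur.

If $u_t\le\mu_t\le\ell_t$, then $R_t=\mu_t$. The signs in (S.1) give $W_t=(\mu_t-\theta)^+$, as required.

If $\ell_t<\mu_t<u_t$, then
$$R_t=R_{t+1}-(R_{t+1}-u_t)^++(\ell_t-R_{t+1})^+,$$
which has conditional mean $\mu_t$. Both $W_t$ and $E_t(R_t-\theta)^+$ equal $0$ for $\theta\ge u_t$, and both equal $\mu_t-\theta$ for $\theta\le\ell_t$. For $\ell_t<\theta<u_t$,
$$(R_t-\theta)^+=(R_{t+1}-\theta)^+-(R_{t+1}-u_t)^+$$
has conditional mean $N_t=W_t$. This completes the induction and proves part 1.

*Step 3: two maximizers.* Put $L_t=\ell_t\wedge\mu_t$ and $U_t=u_t\vee\mu_t$, with $L_T=U_T=\mu_T$. By (S.1), "negative" is admissible exactly when $\theta\ge U_t$, "positive" exactly when $\theta\le L_t$, and "continue" exactly when $\ell_t\le\theta\le u_t$.

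Let $\pi^-$ declare a positive if $\theta<L_t$, declare a negative if $\theta\ge U_t$, and otherwise continue. Define $\pi^+$ in the same way, using $\theta\le L_t$ and $\theta>U_t$. Either rule continues only if $L_t<U_t$, in which case $[L_t,U_t]=[\ell_t,u_t]$. Hence both are maximizers.

When $\pi^-$ stops at $t$, its label is $\mathbf 1\{R_t>\theta\}$. When it continues, $L_t\le\theta<U_t$, so $R_t>\theta$ is equivalent to $R_{t+1}>\theta$. Its label is therefore $\mathbf 1\{R>\theta\}$. Similarly, the label of $\pi^+$ is $\mathbf 1\{R\ge\theta\}$. If $P(R=\theta)>0$, their sensitivities differ, because $\mu_T>0$.

*Step 4: uniqueness.* Suppose $P(R=\theta)=0$. Let $\tau_0$ be the first $t$ with $\theta\notin(L_t,U_t)$. Before $\tau_0$, only continuing is admissible. At $\tau_0$, exactly one action is admissible unless one of the events
$$A_t=\{\tau_0=t,\ \theta\in\{L_t,U_t\}\}$$
occurs.

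On $A_t$ we have $P_t(R_t=\theta)>0$. This is immediate if $L_t=U_t$. Otherwise it holds because $\lambda c_t>0$ forces both $P_t(R_{t+1}<\ell_t)>0$ and $P_t(R_{t+1}>u_t)>0$. On $A_t\cap\{R_t=\theta\}$, all earlier clipping intervals contain $\theta$, so $R=\theta$. Thus every $A_t$ is null, and the maximizer is unique.

The maximizer equals $\pi^-$. Equating (2.2) with $E(R-\theta)^+$ gives (2.5).

*Step 5: differentiability.* Every maximizer supplies the supergradient $(\mathrm{Cost}-\gamma,\beta-\mathrm{Se})$ of the concave function $\mathscr G$. If $P(R=\theta)>0$, Step 3 supplies two different supergradients. Otherwise, exactly one action is admissible at each time up to $\tau_0$, almost surely. By continuity of the action values, score rules at nearby multipliers agree with the given rule with probability tending to one. Their supergradients therefore converge to its supergradient. The supergradient inequalities at the two points then give differentiability. ∎

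### S2. Three lemmas

For a bounded measurable function $m$ of the trajectory, let $R[m;\lambda]$ be the result of (2.4) started from $R_T=m$, with $\mu_t$ replaced by $E_tR_{t+1}$. By Step 2, $R[\mu_T;\lambda]=R(\lambda)$. Each $R_t$ lies between $R_{t+1}$ and $E_tR_{t+1}$, so the range $[0,1]$ is preserved.

**Lemma S1.** *For $\lambda>0$ and $\kappa\ge1$,*
$$\kappa R(\lambda)-(\kappa-1)\le R(\kappa\lambda)\le\kappa R(\lambda).$$
*In particular, $|R(\kappa\lambda)-R(\lambda)|\le\kappa-1$.*

*Proof.* The two roots, the conditional mean and the median are nondecreasing in $R_{t+1}$. Hence $R[m;\lambda]$ is nondecreasing in $m$. The definition also gives $R[\kappa m+k;\kappa\lambda]=\kappa R[m;\lambda]+k$ for every constant $k$. Now apply $R[\,\cdot\,;\kappa\lambda]$ to $\kappa\mu_T-(\kappa-1)\le\mu_T\le\kappa\mu_T$. ∎

**Lemma S2.** *Let $\lambda_0>0$, and let $D$ be a measurable function of the trajectory with $0<D\le1$. There is a measurable $D_*$ with $0<D_*\le D$ and the following property. Let $m,m'$ take values in $[0,1]$, let $\delta\ge0$, and let $\lambda\ge\lambda_0$. If $m'\ge m+\delta D$ on all trajectories starting at a given $x_1$, then on those trajectories*
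$$R[m';\lambda]\ge R[m;\lambda]+\delta D_* .$$

*Proof.* It suffices to treat one step of the recursion and iterate. Let its inputs satisfy $Z'\ge Z+\delta D$, and denote their roots by $\ell',u'$ and $\ell,u$.

Put $\rho=\min(1,\lambda_0c_t)$. Let $j$ be the least positive integer with $P_t(D<1/j)\le\rho/2$, and put $k=1/(2j)$. This is a positive measurable function of the history, independent of $Z,Z',\delta$ and $\lambda$. If $P_t(A)\ge\rho$, then $D\ge1/j$ on at least half of $A$, so
$$E_t[(D-k)\mathbf 1_A]\ge0 .\tag{S.2}$$

We have $P_t(Z>u)\ge\rho$. Indeed, this probability is one if $u<0$, and otherwise it is at least $E_t(Z-u)^+=\lambda c_t$. Similarly, $P_t(Z'<\ell')\ge\rho$. By (S.2),
$$E_t(Z'-u-\delta k)^+\ge E_t\big[\{Z-u+\delta(D-k)\}\mathbf 1\{Z>u\}\big]\ge\lambda c_t,$$
$$E_t(\ell'-\delta k-Z)^+\ge E_t\big[\{\ell'-Z'+\delta(D-k)\}\mathbf 1\{Z'<\ell'\}\big]\ge\lambda c_t .$$
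Thus $u'\ge u+\delta k$ and $\ell'\ge\ell+\delta k$. Taking $A$ to be the whole space gives $E_tZ'\ge E_tZ+\delta k$. The median in (2.4) therefore increases by at least $\delta(D\wedge k)$. Use $D\wedge k$ in place of $D$ at the next step. ∎

The third lemma is an analogue of the extreme-point property of nonrandomized tests in Wijsman (1963).

**Lemma S3.** *A rule with the same $\mathrm{Se}$, $\mathrm{FP}$ and $\mathrm{Cost}$ as a score rule $(\tilde\tau,\tilde\varphi)$ coincides with it.*

*Proof.* Both rules maximize the same $J_{\theta,\lambda}$. The score rule continues whenever this is admissible, so $\tau\le\tilde\tau$. The costs are equal and $C_t$ is strictly increasing, so $\tau=\tilde\tau$. The score rule declares a positive only when a negative is inadmissible, so $\varphi\ge\tilde\varphi$. The sensitivities are equal and $\mu_T>0$, so $\varphi=\tilde\varphi$. ∎

### S3. Proof of Theorem 2.2

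By (A), $\theta_\beta(\lambda)\in(0,1)$. For $\lambda>0$, let $\pi_\lambda$ be the score rule at $(\theta_\beta(\lambda),\lambda)$. By Proposition 2.1, it is the unique maximizer, with sensitivity $\beta$ and cost $g_\beta(\lambda)\le1/\lambda$.

*Continuity and monotonicity.* The inequalities in Lemma S1 pass to quantiles. Hence $\theta_\beta$ is continuous on $(0,\infty)$, and $a(\lambda):=\lambda/\{p_0\theta_\beta(\lambda)\}$ is nondecreasing. Lemma S1, condition (A) and bounded convergence show that $g_\beta$ is continuous.

Among rules with sensitivity $\beta$, the rule $\pi_\lambda$ uniquely minimizes $\mathrm{FP}+a(\lambda)\mathrm{Cost}$. Let $\lambda<\lambda'$. If $a(\lambda)=a(\lambda')$, the two rules coincide. Otherwise, adding their optimality inequalities gives $g_\beta(\lambda')\le g_\beta(\lambda)$.

*Two comparisons.* Write $\theta_0=\theta_\beta(0)$ and $q_t=E_t\varphi^0$. Since $q_\sigma=\varphi^0$ almost surely, $(\sigma,\varphi^0)$ is a rule. Let $\mathrm{FP}^0$ be its false positive rate. Every rule with $\mathrm{Se}\ge\beta$ satisfies
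$$E\big[|\mu_T-\theta_0|\mathbf 1\{\varphi\ne\varphi^0\}\big]=E[(\mu_T-\theta_0)(\varphi^0-\varphi)]\le p_0\theta_0(\mathrm{FP}-\mathrm{FP}^0).\tag{S.3}$$
Let $\Delta=\min_{t<\sigma}\{q_t\wedge(1-q_t)\}$, with $\Delta=1$ if $\sigma=1$. Conditioning at time $\tau$ gives
$$P(\varphi\ne\varphi^0)\ge E[q_\tau\wedge(1-q_\tau)]\ge E[\Delta\mathbf 1\{\tau<\sigma\}].\tag{S.4}$$
Both $|\mu_T-\theta_0|$ and $\Delta$ are almost surely positive, and neither depends on the rule.

*The limit at zero.* Comparing $\pi_\lambda$ with $(\sigma,\varphi^0)$ and using (S.3),
$$0\le\mathrm{FP}(\pi_\lambda)-\mathrm{FP}^0\le a(\lambda)\{\bar\gamma(\beta)-g_\beta(\lambda)\}.$$
In particular, $g_\beta\le\bar\gamma(\beta)$. Comparing $\pi_\lambda$ with an immediate positive decision gives
$$p_1\beta\ge J_{\theta_\beta(\lambda),\lambda}(\pi_\lambda)\ge p_1-\theta_\beta(\lambda).$$
Thus $\theta_\beta(\lambda)\ge p_1(1-\beta)$, and $a(\lambda)\to0$ as $\lambda\downarrow0$. It follows that $\mathrm{FP}(\pi_\lambda)\to\mathrm{FP}^0$. By (S.3), $P(\varphi\ne\varphi^0)\to0$ along these rules, and then $P(\tau<\sigma)\to0$ by (S.4). Since $C_\sigma$ is integrable, $\liminf_{\lambda\downarrow0} g_\beta(\lambda)\ge\bar\gamma(\beta)$. This proves part 1.

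*Parts 2 and 3.* If $\gamma<\bar\gamma(\beta)$, part 1 provides a root. Any feasible rule with false positive rate at most that of $\pi_\lambda$ also maximizes (2.2), so it equals $\pi_\lambda$. This gives optimality, uniqueness and Pareto optimality.

If $\gamma\ge\bar\gamma(\beta)$, then $(\sigma,\varphi^0)$ is feasible, and it is optimal by (S.3). By (S.3) and (S.4), every solution has $\varphi=\varphi^0$ and $\tau\ge\sigma$. Any rule that dominates a solution is itself a solution. Hence $(\sigma,\varphi^0)$ is the only Pareto-optimal solution. It also dominates every rule with sensitivity $\beta$ and cost above $\bar\gamma(\beta)$. ∎

### S4. Proof of Theorem 2.1

First assume (A). We have $\bar\gamma(\beta)=1$ exactly when $\sigma=T$ almost surely. The martingale $q_t$ is absorbed at $0$ and $1$, so this is equivalent to $0<q_{T-1}<1$ almost surely. Because $\mu_T>0$, the labels $\varphi^0$ for $\beta\in(0,1)$ are, up to null sets, exactly the nontrivial labels $\mathbf 1\{\mu_T>\theta\}$. Thus (B) is equivalent to $\bar\gamma\equiv1$. By Theorem 2.2, this is equivalent to statement 1, and it gives uniqueness.

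It remains to prove that statement 1 implies (A). Fix $\theta\in(0,1]$. Say that $\lambda\ge0$ *splits* if two maximizers of $J_{\theta,\lambda}$ have different sensitivities. An atom of $R(\lambda)$ at $\theta$ produces a split. For $\lambda>0$, this is Step 3 of Section S1. For $\lambda=0$, wait until $T$ and use either label on $\{\mu_T=\theta\}$. We must therefore show that no $\lambda$ splits.

*Claim.* If $\lambda$ splits, then either all maximizers have $\tau\equiv1$, or all have $\tau\equiv T$.

Suppose not. Choose two maximizers with different sensitivities, one with positive cost, and one with cost below one. Select among these four uniformly and independently of the data. The mixture is a maximizer whose sensitivity and cost lie in $(0,1)$.

By statement 1, a score rule solves (2.1) with equality at these targets. Its false positive rate is at most that of the mixture. It cannot be smaller, by (2.2). Lemma S3 now shows that the mixture equals this deterministic rule. All four components must then equal that rule, although two have different sensitivities. This proves the claim.

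Now suppose some $\lambda$ splits, and let $k\in\{1,T\}$ be the common stopping time. Admissible labels at time $k$ can differ only on $\{\mu_k=\theta\}$, so $P(\mu_k=\theta)>0$. Define
$$I=\{\lambda\ge0:\text{ some maximizer of }J_{\theta,\lambda}\text{ has }\tau\equiv k\}.$$
This set is nonempty. It is closed, because it is the set where the continuous functions $\max J_{\theta,\lambda}$ and $E(\mu_k-\theta)^+-\lambda EC_k$ agree. Every $\lambda\in I$ splits, by changing the label on $\{\mu_k=\theta\}$. By the claim, all maximizers at such a $\lambda$ have $\tau\equiv k$.

The set $I$ is also open in $[0,\infty)$. Take $\lambda\in I$. If $k=1$, then $N_1<(\mu_1-\theta)^+$ almost surely. If $k=T$, then $N_t>(\mu_t-\theta)^+$ for all $t<T$ almost surely, since otherwise some maximizer would stop earlier. In either case, continuity of the action values shows that the score rule at $(\theta,\lambda')$ stops at $k$ with probability tending to one as $\lambda'\to\lambda$.

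For $\lambda'$ near $\lambda$, that rule therefore has $P(\tau=k,\mu_k=\theta)>0$. Changing its label on this event preserves $J_{\theta,\lambda'}$ and changes the sensitivity. Thus $\lambda'$ splits, and the claim gives $\lambda'\in I$.

By connectedness, $I=[0,\infty)$, so every maximizer at every $\lambda$ has $\tau\equiv k$. At $\lambda=0$, waiting until $T$ is optimal, which forces $k=T$. For $\lambda>1$, waiting until $T$ gives $J_{\theta,\lambda}\le1-\lambda<0$, which is worse than an immediate negative decision. This contradiction proves (A). ∎

### S5. Proof of Theorem 3.1

The argument is in the spirit of transversality bounds for exceptional parameters (Peres and Schlag, 2000), but uses no result from that theory.

Write $R_w(\lambda)$ for the winsorized risk of $\mu_T^w$. For an integer $n\ge1$, put $\Lambda_n=\{0\}\cup[1/n,n]$. Let $\mathcal E_n$ be the set of $w$ with $|w|\le n$ such that
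$$P(R_w(\lambda)=\theta)\ge1/n\quad\text{for some }(\theta,\lambda)\in[0,1]\times\Lambda_n .$$
The exceptional set is $\bigcup_n\mathcal E_n$. Fix $n$.

*Separation.* Define the positive measurable function
$$D(x)=1\wedge\min_{|s|\le n|\psi(x_1)|}\partial_sh(s,x).$$
Take $D_*$ from Lemma S2 with $\lambda_0=1/n$. Let $|w|,|w'|\le n$. On trajectories starting at $x_1$, one of the risks $\mu_T^w,\mu_T^{w'}$ exceeds the other by at least $D\,|(w-w')^\top\psi(x_1)|$. Hence, for all $\lambda\in\Lambda_n$,
$$|R_w(\lambda)-R_{w'}(\lambda)|\ge D_*\,|(w-w')^\top\psi(X_1)|.\tag{S.5}$$
For $\lambda=0$, this uses $D_*\le D$.

There is an $\epsilon>0$ such that
$$\sup_{|v|=1}P\big(D_*|v^\top\psi(X_1)|\le\epsilon\big)\le\frac1{2n^2}.\tag{S.6}$$
Otherwise, we could choose $\epsilon_j\to0$ and unit vectors $v_j\to v$ violating this bound. The reverse Fatou lemma would then give $P(v^\top\psi(X_1)=0)\ge1/(2n^2)$, contrary to assumption.

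*Covering.* For $r\in(0,1)$, divide $[0,1]\times\Lambda_n$ into at most $K_nr^{-2}$ cells, where $K_n$ depends only on $n$. Within a cell, values of $\theta$ differ by at most $r$. Values of $\lambda$ are either all zero or have ratios at most $1+r$.

For each $w\in\mathcal E_n$, choose a witnessing pair $(\theta_w,\lambda_w)$, assign $w$ to the cell containing that pair, and put $A_w=\{R_w(\lambda_w)=\theta_w\}$. Suppose $w$ and $w'$ are assigned to the same cell. On $A_w\cap A_{w'}$, Lemma S1 gives
$$|R_w(\lambda_w)-R_{w'}(\lambda_w)|\le|\theta_w-\theta_{w'}|+|R_{w'}(\lambda_{w'})-R_{w'}(\lambda_w)|\le2r .$$
If $|w-w'|\ge2r/\epsilon$, then (S.5) and (S.6) imply $P(A_w\cap A_{w'})\le1/(2n^2)$.

No cell can be assigned $2n$ points at mutual distances at least $2r/\epsilon$. By Bonferroni's inequality, the union of their events would have probability at least
$$2-\binom{2n}{2}\frac1{2n^2}>1 .$$
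Taking a maximal separated set for each cell, we cover $\mathcal E_n$ by at most $2nK_nr^{-2}$ balls of radius $2r/\epsilon$. Letting $r\downarrow0$ shows that its two-dimensional Hausdorff measure is finite.

*Sharpness.* In Section 4.1, take $\psi=(1,Z,\dots,Z^{d-1})$ and $h(s,X)=H(s-2Z^2\Phi(X_2))$. Here $H:\mathbb R\to(0,1)$ has a continuous positive derivative and is the identity on $[0.1,0.95]$. Condition (A) fails whenever $(w_0,w_1)$ lies in the rectangle in (4.1) and the remaining coefficients vanish. ∎

### S6. Remaining proofs

*Proof of Corollary 3.1.* Apply Theorem 3.1 with $\psi=(1,X_1,X_1^2)$. For almost every $w$, the working score $\tilde R(\lambda)$ is atomless for all $\lambda$. Fix such a $w$, and choose $\theta(\lambda)$ as the lower $(1-\beta)$-quantile of $\tilde R(\lambda)$ under the true law given $Y=1$. The working score rule at $(\theta(\lambda),\lambda)$ has true sensitivity $\beta$.

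Its cost $g(\lambda)$ is given by (2.5) for the working model. As in Section S3, $g$ is continuous and at most $1/\lambda$. If $g(\varepsilon)\le\gamma$, choose $\lambda=\varepsilon$. Otherwise, choose $\lambda>\varepsilon$ with $g(\lambda)=\gamma$. In both cases, $0\le\lambda\{\gamma-g(\lambda)\}\le\varepsilon$.

For any two labels, $|E[(\varphi-\varphi')(\tilde\mu_T-\mu_T)]|\le\varepsilon$. The chosen rule is therefore within $\varepsilon$ of maximizing the true $J_{\theta,\lambda}$. Let $e\in[0,1]$ be its excess false positive rate. Comparison with feasible rules in (2.2) gives $p_0\theta e\le2\varepsilon$. Comparison with an immediate positive decision gives $\theta+\varepsilon\ge p_1(1-\beta)$. Consequently, $p_0p_1(1-\beta)e\le3\varepsilon$. ∎

*Proof of Proposition 3.1.* Use $(X_1,\xi_{2:T})$ as the observations. Their kernels and the costs do not depend on $X_1$. For $x_1<x_1'$, regard $m=\mu_T(x_1,\cdot)$ and $m'=\mu_T(x_1',\cdot)$ as functions of the innovations alone. Apply Lemma S2 with $D=m'-m$, $\delta=1$ and $\lambda_0=\lambda$. It shows that $R(\lambda)$ is strictly increasing in $X_1$ for fixed innovations when $\lambda>0$. For $\lambda=0$, this is the assumption. Conditioning on the innovations gives $P(R(\lambda)=\theta)=0$ for every $\theta$. ∎

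*Proof of Proposition 3.2.* Suppose (A) and (B) hold. Then $h(V)=R(0)$ is atomless. For $\lambda c_1\ge1$ we have $R(\lambda)=\mu_1$, which would be constant if $\operatorname{Cov}(V,X_1)=0$. Finally, (B) would fail if $V$ were determined by $X_{1:T-1}$.

Conversely, assume the three conditions. The conditional and marginal laws of $V$ are equivalent to Lebesgue measure, so (B) holds. All level sets of $h$ are Lebesgue-null. The process $M_t=E_tV$ has Gaussian increments independent of the past, and each $M_t$ has a density. For fixed $(\theta,\lambda)$, the variables $\mu_t,N_t,W_t$ are functions of $M_t$.

Call a bounded function *diffuse* if its level sets at positive levels are Lebesgue-null. Convolution with a Gaussian law preserves this property. This is trivial for variance zero. For positive variance, the convolution is real analytic. If it equals $k>0$ on a non-null set, it is identically $k$. Completeness of the normal location family then forces the original function to equal $k$ almost everywhere.

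Each $\mu_t$ is therefore a positive diffuse function of $M_t$, so $P(\mu_t=\theta)=0$. Let $\lambda>0$. Backward induction in (2.3) shows that $W_t$ and $E_tW_{t+1}$ are diffuse. Since $\lambda c_t>0$, we obtain $P(N_t=0)=0$.

The same induction applies to $\bar W_t=W_t-(\mu_t-\theta)$, which satisfies
$$\bar W_T=(\theta-\mu_T)^+,\qquad \bar W_t=\max\{(\theta-\mu_t)^+,\ E_t\bar W_{t+1}-\lambda c_t\}.$$
It gives $P(N_t=\mu_t-\theta)=0$. Almost surely no two actions tie, so the maximizer is unique. Proposition 2.1 now gives (A). ∎

## References

Bank, P. and Föllmer, H. (2003). American options, multi-armed bandits, and optimal consumption plans: A unifying view. In *Paris–Princeton Lectures on Mathematical Finance 2002*. Springer.

Chawla, S., Christou, D., Harlev, A. and Scully, Z. (2024). Combinatorial selection with costly information. arXiv:2412.03860.

Doval, L. (2018). Whether or not to open Pandora's box. *J. Econom. Theory* **175**, 127–158.

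Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* **22**, 1–21.

Fauß, M. and Zoubir, A. M. (2015). A linear programming approach to sequential hypothesis testing. *Sequential Anal.* **34**, 235–263.

Feinberg, E. A. and Piunovskiy, A. B. (2019). Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. *SIAM J. Control Optim.* **57**, 163–191.

Kennedy, D. P. (1982). On a constrained optimal stopping problem. *J. Appl. Probab.* **19**, 631–641.

Novikov, A. (2009). Optimal sequential multiple hypothesis tests. *Kybernetika* **45**, 309–330.

Peres, Y. and Schlag, W. (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.* **102**, 193–251.

Qiu, J., Zheng, Y. and Zhao, Y.-Q. (2026). Primal–dual alternating neural learning for timely classification with performance guarantees. arXiv:2608.23480.

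Scully, Z. and Doval, L. (2024). Local hedging approximately solves Pandora's box problems with nonobligatory inspection. arXiv:2410.19011.

Weitzman, M. L. (1979). Optimal search for the best alternative. *Econometrica* **47**, 641–654.

Wijsman, R. A. (1963). Existence, uniqueness and monotonicity of sequential probability ratio tests. *Ann. Math. Statist.* **34**, 1541–1548.
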